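\documentclass{article}
\usepackage[a4paper,textheight=622pt,textwidth=468pt,centering]{geometry}
\usepackage{mathtools,amssymb,amsthm,hyperref}
\allowdisplaybreaks
\newcommand{\Real}{\mathbb{R}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\Cpo}{C_{\mathrm{po}}}
\newcommand{\ms}{\mathrm{ms}}
\newcommand{\aux}{\mathrm{aux}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\arsinh}{arsinh}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\title{Multiscale Bases within a Factor $1+\delta$ of the Kolmogorov Width\\
for Heterogeneous Spatial Network Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

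\begin{document}
\maketitle

\begin{abstract}
We study coarse Galerkin models for a positive definite system $(L+M)u=f$, where $L$ is a weighted graph Laplacian and $M$ is diagonal and nonnegative. The multiscale method of Zhou, Zhong, Ye and Chung spends one basis function on each of its $m$ auxiliary modes, and its error is governed by the smallest discarded local eigenvalue $\Lambda$. From the same auxiliary modes we build a different basis. Whenever the global eigenvalue $\mu_{n+1}$ is at most $\Lambda$, at most $n$ functions give an energy error of at most $(1+\delta)\mu_{n+1}^{-1/2}\norm{f}_{s^*}+\eps\norm{u}_a$. Here $\mu_{n+1}^{-1/2}$ is the Kolmogorov $n$-width for the degree-weighted source norm $\norm{\cdot}_{s^*}$. The number of basis functions that are nonzero at a node is at most twice the number of auxiliary modes within graph distance
$r=O\big(\Cpo\mu_{n+1}^{-1/2}(\delta^{-1/2}\log(2m/\delta)+\log(1/\eps))\big)$,
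where $\Cpo$ is the scaling factor of that norm. The implied constant is absolute, and no assumption on contrast, degrees, volume growth or a partition of unity is needed. The supports may have large diameter. They can be shortened at the cost of additional functions or of a logarithm of the smallest global eigenvalue, and examples show that these costs have the right order.
\end{abstract}

\noindent\textbf{\textit{Keywords---}} spatial network models, high contrast, multiscale method, Kolmogorov width

\section{Introduction}

Fiber materials, pore systems and vascular beds are commonly described by weighted graphs. The resulting linear systems are large, and their weights may range over many orders of magnitude. An upscaled model of such a system should be accurate, should have few unknowns, and should have a sparse basis. The lowest eigenvectors of the network give the best possible relation between the first two requirements, but they are usually dense.

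Multiscale methods obtain sparsity by localization. The localized orthogonal decomposition \cite{MP} has been carried over to networks in \cite{EGHKM,HMM,HM}. For elliptic equations with high contrast, robust localization was obtained from adapted interpolation operators in \cite{HeM} and from local spectral problems in \cite{CEL,MS}. Hu and Vassilevski \cite{HV} gave an algebraic procedure that turns a coarse space with a weak approximation property into one that approximates in energy. Some growth of the local problems is unavoidable if only local information is used \cite{Ye}. As for optimality, Hou and Zhang \cite{HZ} constructed localized bases whose compression error for uniformly elliptic operators is within a constant factor of the best possible. In one dimension, certain spline spaces attain the Kolmogorov width exactly \cite{MM}.

The closest work is that of Zhou, Zhong, Ye and Chung \cite{ZZYC}, who adapted the constraint energy minimizing method of \cite{CEL} to networks. They partition the graph, keep a total of $m$ local eigenfunctions, and compute one basis function for each of them on $l$ oversampling layers. Their main result \cite[Theorem 4.4]{ZZYC} is
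\begin{equation}\label{eq:old}
\norm{u-u_\ms}_a\le \Lambda^{-1/2}\norm{f}_{s^*}
+\big(C_{\mathrm{ol}}F(l+2)c_\star\theta^{\lfloor l/2\rfloor}\big)^{1/2}
\big(\norm{u_{\mathrm{glo}}}_a+\norm{\pi u_{\mathrm{glo}}}_s\big).
\end{equation}
Here $\Lambda$ is the smallest discarded local eigenvalue, $\theta<1$, $u_{\mathrm{glo}}$ is the approximation without localization, and $\pi$ is the projection onto the local eigenfunctions. The theorem assumes a growth function $F$ for the partition and a slowly varying partition of unity. It does not compare $m$ with the dimension that is actually needed, which can be smaller by an arbitrary factor. Moreover, $\norm{\pi u_{\mathrm{glo}}}_s$ can be of order $\mu_1^{-1/2}\norm{u}_a$, where $\mu_1\le\mu_2\le\cdots$ are the global eigenvalues. The number of layers required by \eqref{eq:old} can therefore grow with the contrast.

In this work we keep the auxiliary space of \cite{ZZYC} and replace the second stage of the method. For every $n$ with $\mu_{n+1}\le\Lambda$ and all $\delta,\eps\in(0,1]$, Theorem~\ref{thm:main} provides at most $n$ basis functions with
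\begin{equation}\label{eq:new}
\norm{u-u_\ms}_a\le(1+\delta)\,\mu_{n+1}^{-1/2}\norm{f}_{s^*}+\eps\norm{u}_a .
\end{equation}
The condition $\mu_{n+1}\le\Lambda$ can always be met by enlarging the auxiliary space. No $n$-dimensional space satisfies \eqref{eq:new} with a factor smaller than $1-\eps$ in place of $1+\delta$. The overlap of our basis at a node is at most twice the number of auxiliary modes within an oversampling distance that is logarithmic in $m$ and $1/\eps$. This distance involves neither $\mu_1$ nor the number of nodes, and the structural assumptions of \cite{ZZYC} are not needed. To our knowledge, the leading constant $1+\delta$ at dimension $n$ has not been obtained before with an overlap bound that is uniform in the weights.

The improvement has a price. The basis is chosen by a global computation with a matrix of order at most $2m$, although no global eigenvector is used. Also, bounded overlap does not mean that each support has small diameter. Supports of diameter proportional to $q$, plus the oversampling, cost up to $m/q$ further functions. Alternatively, Theorem~\ref{thm:local} attaches each of the $n$ functions to a single subgraph and removes the last term of \eqref{eq:new}, but its oversampling depends logarithmically on $\mu_1$. We prove that both costs are necessary.

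Several ingredients come from earlier work. Filtering local vectors and then compressing them underlies diffusion wavelets \cite{CM}, the selected columns method \cite{DLY} and localized spectrum slicing \cite{Lin}. Our filter is a shifted version of the smoothed aggregation polynomial \cite{BVV}, and our selection rule is the maximal volume rule of \cite{GE}. These tools lead to Theorem~\ref{thm:local}. To remove the dependence on $\mu_1$, we first show that $k$ indicator functions can replace $k$ eigenfunctions with a loss polynomial in $k$. This builds on the step function approximation of \cite{KLLOT} and, unlike the structure theorem of \cite{PSZ}, needs no assumption that the graph is well clustered. We then use a maximum spanning tree, as in Vaidya's preconditioners \cite{BGHNT}, to obtain coordinates whose conditioning is independent of the weights.

Section~\ref{sec:model} sets up the model and recalls the best possible error. Section~\ref{sec:construction} describes the basis. Section~\ref{sec:analysis} contains the convergence theorems and the lower bounds. Section~\ref{sec:fem} specializes the result to finite elements, and Section~\ref{sec:conclusions} concludes.

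\section{The network model}\label{sec:model}

Let $\mathcal G=(\cN,\mathcal E)$ be a finite undirected graph with edge weights $L_{xy}>0$ and nodal masses $M_x\ge0$, and let $V=\Real^{\cN}$. Distances and diameters of node sets are measured by the number of edges of shortest paths in $\mathcal G$. For $\mathcal R\subset\cN$ put
\[
a_{\mathcal R}(v,w)=\sum_{\{x,y\}\in\mathcal E,\ x,y\in\mathcal R}L_{xy}(v(x)-v(y))(w(x)-w(y))+\sum_{x\in\mathcal R}M_xv(x)w(x),
\]
and write $a=a_{\cN}$ and $\norm{v}_a^2=a(v,v)$. We make one standing assumption.

\begin{assumption}\label{ass}
The form $a$ is positive definite.
\end{assumption}

Dirichlet nodes are covered by deleting them and adding the weights of their edges to the masses of their neighbors. Given $f\in V$, the solution $u\in V$ satisfies $a(u,v)=\sum_xf(x)v(x)$ for all $v\in V$. Its Galerkin approximation $u_W$ in a subspace $W$ is its $a$-orthogonal projection onto $W$.

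Fix weights $s_x>0$ and let $s(v,w)=\sum_xs_xv(x)w(x)$. The corresponding norm is $\norm{\cdot}_s$, its restriction to $\mathcal R$ is $\norm{\cdot}_{s(\mathcal R)}$, and its dual is given by $\norm{f}_{s^*}^2=\sum_xf(x)^2/s_x$. Set
\begin{equation}\label{eq:beta}
\beta=\max_{x\in\cN}\frac1{s_x}\Big(2\sum_{y\sim x}L_{xy}+M_x\Big),
\qquad\text{so that}\qquad a_{\mathcal R}(v,v)\le\beta\norm{v}_{s(\mathcal R)}^2 .
\end{equation}
The weights used in \cite{ZZYC} are
\begin{equation}\label{eq:weights}
s_x=C_{\mathrm{po},i}^{-2}\Big(\frac12\sum_{y\sim x}L_{xy}+M_x\Big)\quad\text{for $x$ in the $i$th subgraph.}
\end{equation}
We allow the factors $C_{\mathrm{po},i}$ to be any positive numbers. With $\Cpo=\max_iC_{\mathrm{po},i}$, this choice gives $\Cpo^2\le\beta\le4\Cpo^2$, whatever the contrast.

Define $\cA$ by $s(\cA v,w)=a(v,w)$. Its eigenvalues $\mu_1\le\mu_2\le\cdots$ lie in $(0,\beta]$, and $\norm{f}_{s^*}=\norm{\cA u}_s$. We write
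\[
n(\mu)=\#\{k:\mu_k<\mu\}.
\]
A subspace $W$ is called \emph{$(K,\eps)$-accurate} if $\norm{u-u_W}_a\le K\norm{f}_{s^*}+\eps\norm{u}_a$ for all $f\in V$. The following facts are standard.

\begin{lemma}\label{lem:width}
Let $K,\eps\ge0$ and let $W$ be $(K,\eps)$-accurate.
\begin{enumerate}
\item[(i)] If $\dim W\le n<\#\cN$, then $K\ge(1-\eps)\mu_{n+1}^{-1/2}$.
\item[(ii)] If $\eps=0$, then $K\ge\norm{v}_s/\norm{v}_a$ for every $v\ne0$ that is $a$-orthogonal to $W$.
\end{enumerate}
\end{lemma}
\begin{proof}
For (i), choose $u\neq0$ in the span of the first $n+1$ eigenvectors and $a$-orthogonal to $W$. Then $u_W=0$ and $\norm{f}_{s^*}\le\mu_{n+1}^{1/2}\norm{u}_a$. For (ii), take $u=\cA^{-1}v$. Then $\norm{v}_s^2=a(u-u_W,v)\le K\norm{v}_s\norm{v}_a$.
\end{proof}

The span of the first $n$ eigenvectors is $(\mu_{n+1}^{-1/2},0)$-accurate. Thus $\mu_{n+1}^{-1/2}$ is the Kolmogorov $n$-width of $\{u:\norm{f}_{s^*}\le1\}$ in the energy norm, and $n(\mu)$ is the least dimension of a $(\mu^{-1/2},0)$-accurate space.

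\section{Coarse partition and the multiscale basis functions}\label{sec:construction}

\subsection{Partition and auxiliary space}

Let $\cN_1,\dots,\cN_N$ be any partition of $\cN$, let $D$ be the largest diameter of its parts, and write $a_i=a_{\cN_i}$. As in \cite{ZZYC}, let $(\lambda^i_j,\phi^i_j)$ be the eigenpairs of $a_i$ relative to $s$ on $\cN_i$. The eigenvalues are in ascending order, and the eigenfunctions are $s$-orthonormal and extended by zero. Choose $1\le l_i\le\#\cN_i$ and put
\[
V_\aux=\operatorname{span}\{\phi^i_j:1\le j\le l_i,\ 1\le i\le N\},\qquad
m=\sum_il_i,\qquad \Lambda=\min_i\lambda^i_{l_i+1},
\]
with the convention $\lambda^i_{l_i+1}=\beta$ if $l_i=\#\cN_i$. Then $N\le m$ and $\Lambda\le\beta$. The $s$-orthogonal projection $\pi$ onto $V_\aux$ satisfies
\begin{equation}\label{eq:wap}
\Lambda\norm{v-\pi v}_s^2\le\sum_ia_i(v,v)\le\norm{v}_a^2\qquad\text{for all }v\in V.
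\end{equation}
By the min--max principle, $n(\Lambda)\le m$. The number of auxiliary modes within distance $r$ of a node $x$ is
\[
m_r(x)=\sum_{i:\ \dist(x,\cN_i)\le r}l_i .
\]

\subsection{Construction of the basis}\label{sec:basis}

Fix $0<\mu\le\Lambda$, $\delta\in(0,1]$ and integers $r,q\ge1$. Put
\[
n=n(\mu),\qquad \nu=(1-\delta/4)\mu,\qquad \rho=\big\lceil\sqrt{\beta/\mu}\,\big\rceil .
\]

\paragraph{Pieces.}
In each $\cN_i$ we choose at most $l_i$ disjoint nonempty subsets, called \emph{pieces}. They need not be connected or cover $\cN_i$. Let $Z$ be the span of the indicator functions of all pieces, and let $\Pi$ be the $s$-orthogonal projection onto $Z$. We require
\begin{equation}\label{eq:pieces}
\norm{v-\Pi v}_{s(\cN_i)}\le76\,l_i^4\Lambda^{-1/2}a_i(v,v)^{1/2}\qquad\text{for all }v\in V\text{ and all }i.
\end{equation}
Lemma~\ref{lem:pieces} obtains such pieces by clustering the values of the local eigenfunctions.

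\paragraph{A coarse network.}
Let $\omega_i=\{x:\dist(x,\cN_i)\le\rho\}$ and define the quadratic form
\begin{equation}\label{eq:b}
b(z)=\sum_{i=1}^N\ \min_{w\in\Real^{\omega_i}}\big\{a_{\omega_i}(w,w)+\mu\norm{w-z}_{s(\omega_i)}^2\big\}.
\end{equation}
The vertices of the coarse network are the pieces and a root $o$. We regard $z\in Z$ as a function on these vertices with $z(o)=0$. Lemma~\ref{lem:coarse} shows that
\begin{equation}\label{eq:coarse}
b(z)=\sum_{e=\{G,G'\}}b_e\,(z(G)-z(G'))^2\qquad\text{for }z\in Z,
\end{equation}
where $e$ runs over the edges of a connected graph on these vertices and $b_e>0$. Let $T$ be a spanning tree of maximal total weight. For $e\in T$, let $z_e$ be the indicator function of the union of the pieces that $e$ separates from $o$ in $T$. The \emph{generators} $y_\alpha$ are the at most $2m$ functions
\[
b_e^{-1/2}z_e\quad(e\in T),\qquad\qquad \mu^{-1/2}\phi^i_j\quad(1\le j\le l_i,\ 1\le i\le N).
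\]

\paragraph{Filtering and selection.}
Let $p$ be the polynomial of degree $r$ determined by
\begin{equation}\label{eq:p}
p(\nu+\beta\sin^2\vartheta)=\frac{\sin((2r+1)\vartheta)}{\sin\vartheta}.
\end{equation}
If the functions $p(\cA)y_\alpha$ span a space of dimension at most $n$, we select a basis among them. Otherwise we select $n$ of them whose Gram determinant with respect to $a$ is positive and cannot be increased by exchanging a single function. Let $W$ be the span of the selected functions.

\paragraph{Cutting the tree.}
The supports of the $z_e$ are nested, so we pass to a sparser spanning set. Sort the pieces into $q$ classes according to their depth in $T$ modulo $q$, and take a smallest class, which may be empty. Delete from $T$ the edges joining the pieces of this class to their parents, and also every edge whose generator was selected. Each resulting component that does not contain $o$ defines an \emph{aggregate} $G\subset\cN$, the union of its pieces. The multiscale space $V_\ms$ is spanned by
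\begin{equation}\label{eq:basis}
p(\cA)\mathbf 1_G\quad(G\text{ an aggregate}),\qquad\qquad p(\cA)\phi^i_j\quad(\phi^i_j\text{ selected}).
\end{equation}
Linearly dependent members may be discarded. If $e$ was deleted, then $z_e$ is a sum of indicator functions of aggregates. Hence $W\subset V_\ms$. We write $u_\ms=u_{V_\ms}$.

\section{Analysis}\label{sec:analysis}

Section~\ref{sec:convergence} proves the error estimates, and Section~\ref{sec:sharp} examines their sharpness. The letters $C$ and $c$ denote positive absolute constants, and $\asymp$ means equality up to such constants.

\subsection{Convergence}\label{sec:convergence}

Lemmas~\ref{lem:pieces} and~\ref{lem:coarse} justify the first two stages of the construction. Lemma~\ref{lem:generators} represents low frequency functions by the generators, with losses that are polynomial in $m$ and independent of the weights. Lemma~\ref{lem:selection} shows that the selection costs another such factor, and Lemma~\ref{lem:filter} shows that the filter absorbs these losses.

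\begin{lemma}\label{lem:pieces}
Each $\cN_i$ contains at most $l_i$ pieces for which \eqref{eq:pieces} holds.
\end{lemma}
\begin{proof}
All functions in this proof are defined on $\cN_i$, and $k=l_i$. If $k=\#\cN_i$, take the singletons. Otherwise we may assume $\lambda^i_1>0$. Indeed, replacing $M_x$ by $M_x+\tau s_x$ raises every eigenvalue by $\tau$. There are finitely many choices of pieces, so one choice works along a sequence $\tau\downarrow0$, and we can pass to the limit.

Define $\Phi\colon\cN_i\to\Real^k$ by $\Phi_j=(\lambda^i_j)^{-1/2}\phi^i_j$, so that $a_i(\Phi_j,\Phi_j)=1$. If $g_1,\dots,g_{k+1}$ have disjoint supports and $a_i(g_j,g_j)\le E$ for all $j$, then
\begin{equation}\label{eq:disjoint}
\min_j\norm{g_j}_s^2\le2E/\Lambda .
\end{equation}
To see this, note that an edge meets at most two of the supports. The energy of $\sum_j\gamma_jg_j$ is therefore at most $2E\sum_j\gamma_j^2$, and \eqref{eq:disjoint} follows from $\lambda^i_{k+1}\ge\Lambda$ and the min--max principle.

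\paragraph{Step 1:} We round each coordinate $\Phi_j$, following \cite{KLLOT}. For an open interval $I$ with $0\notin I$, the function $g_I=\dist(\Phi_j,\Real\setminus I)$ has energy at most $1$. Mark the point $0$. Moving to the right, mark further points, for as long as this is possible, so that $\norm{g_I}_s^2=3/\Lambda$ for the interval $I$ between consecutive marks. Do the same to the left. By \eqref{eq:disjoint}, there are at most $k$ nonzero marks. The two unbounded intervals satisfy $\norm{g_I}_s^2\le3/\Lambda$, since otherwise continuity would provide another mark. Rounding $\Phi_j$ to the nearest mark thus has squared error at most $3(k+2)/\Lambda\le9k/\Lambda$. We obtain a map $\Psi\colon\cN_i\to\Real^k$, each of whose coordinates takes at most $k+1$ values, with
\begin{equation}\label{eq:round}
\big\lVert\,|\Phi-\Psi|\,\big\rVert_s\le3k\Lambda^{-1/2}.
\end{equation}

\paragraph{Step 2:} Let $Q_j$ be the minimum of $\norm{\dist(\Psi,X)}_s$ over all sets $X\subset\Real^k$ consisting of $0$ and at most $j$ other centers. It is attained, because there are finitely many assignments of nodes to centers and each leads to a least squares problem. We claim that
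\begin{equation}\label{eq:drop}
Q_k-Q_{k+1}\ge Q_k/(8k^3).
\end{equation}
Take a minimizing set for $Q_k$, and let $\sigma(x)$ be a center nearest to $\Psi(x)$. Group the terms of
\[
Q_k^2=\sum_x\sum_{j=1}^ks_x(\Psi_j(x)-\sigma_j(x))^2
\]
according to the triple $(\sigma(x),j,\Psi_j(x))$. There are at most $k(k+1)^2\le4k^3$ groups, so some group $(\zeta,j,t)$ contributes at least $Q_k^2/(4k^3)$. Add the center obtained from $\zeta$ by changing its $j$th coordinate to $t$, and assign the nodes of this group to it. This removes the contribution of the group and leaves all other terms unchanged. Hence $Q_{k+1}^2\le(1-1/(4k^3))Q_k^2$, which gives \eqref{eq:drop}.

\paragraph{Step 3:} We show that $Q_k\le72k^4\Lambda^{-1/2}$. Suppose $Q_k>0$, and let $X$ attain $Q_{k+1}$. By \eqref{eq:drop}, it has exactly $k+1$ nonzero centers. For each such center $\zeta$, put
\[
\theta_\zeta=\dist(\cdot,X\setminus\{\zeta\})-\dist(\cdot,X).
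\]
This function is $2$-Lipschitz, vanishes at $0$, and is positive only where $\zeta$ is the unique nearest center. Thus the functions $\theta_\zeta\circ\Phi$ have disjoint supports and energy at most $4k$. By \eqref{eq:disjoint}, one of them satisfies $\norm{\theta_\zeta\circ\Phi}_s^2\le8k/\Lambda$. For this $\zeta$, the triangle inequality and \eqref{eq:round} give
\[
Q_k\le\norm{\dist(\Psi,X\setminus\{\zeta\})}_s\le Q_{k+1}+\norm{\theta_\zeta\circ\Psi}_s\le Q_{k+1}+(\sqrt{8k}+6k)\Lambda^{-1/2}.
\]
Since $\sqrt{8k}+6k\le9k$, the bound on $Q_k$ follows from \eqref{eq:drop}.

\paragraph{Step 4:} With $\sigma$ from Step 2, take as pieces the nonempty sets $\sigma^{-1}(\zeta)$ with $\zeta\neq0$. By Step 3 and \eqref{eq:round}, $\lVert\,|\Phi-\sigma|\,\rVert_s\le75k^4\Lambda^{-1/2}$. Given $v$, write $\pi v=\gamma\cdot\Phi$ on $\cN_i$, where $|\gamma|^2=a_i(\pi v,\pi v)\le a_i(v,v)$. The function $\gamma\cdot\sigma$ belongs to $Z$, and
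\[
\norm{v-\gamma\cdot\sigma}_s\le\norm{v-\pi v}_s+|\gamma|\,\big\lVert\,|\Phi-\sigma|\,\big\rVert_s\le(1+75k^4)\Lambda^{-1/2}a_i(v,v)^{1/2}.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:coarse}
For every $z\in V$,
\begin{equation}\label{eq:bequiv}
N^{-1}b(z)\le\min_{w\in V}\big\{\norm{w}_a^2+\mu\norm{w-z}_s^2\big\}\le5N^2b(z).
\end{equation}
Moreover, \eqref{eq:coarse} holds for a connected coarse network in which any two adjacent pieces meet a common set $\omega_i$.
\end{lemma}
\begin{proof}
The first inequality follows by restricting $w$ to each $\omega_i$. For the second, let $w_i$ be the minimizers in \eqref{eq:b}, and put
\[
\chi_i=\big(1-\dist(\cdot,\cN_i)/\rho\big)_+,\qquad \eta_i=\chi_i\Big/\sum_j\chi_j,\qquad w=\sum_i\eta_iw_i .
\]
Consider an edge $\{x,y\}$. Since $\sum_j\chi_j\ge1$, we have $\sum_i|\eta_i(x)-\eta_i(y)|\le2N/\rho$. Let $I$ be the set of indices with $\eta_i(x)+\eta_i(y)>0$. For $i\in I$, both $x$ and $y$ lie in $\omega_i$, and
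\[
w(x)-w(y)=\sum_{i\in I}\eta_i(y)(w_i(x)-w_i(y))+\sum_{i\in I}(\eta_i(x)-\eta_i(y))(w_i(x)-z(x)).
\]
Consequently,
\[
(w(x)-w(y))^2\le2\sum_{i\in I}(w_i(x)-w_i(y))^2+8N^2\rho^{-2}\sum_{i\in I}(w_i(x)-z(x))^2 .
\]
Multiply by $L_{xy}$ and sum over the edges, using $\sum_{y\sim x}L_{xy}\le\beta s_x/2$ and $\beta\rho^{-2}\le\mu$. By convexity, $w^2\le\sum_i\eta_iw_i^2$ and $(w-z)^2\le\sum_i\eta_i(w_i-z)^2$. Altogether,
\[
\norm{w}_a^2+\mu\norm{w-z}_s^2\le2\sum_ia_{\omega_i}(w_i,w_i)+(4N^2+1)\mu\sum_i\norm{w_i-z}_{s(\omega_i)}^2\le5N^2b(z).
\]

Next, let $\cA_i$ represent $a_{\omega_i}$ with respect to $s$ on $\omega_i$, and put $R=\mu(\cA_i+\mu)^{-1}$. Then $w_i=Rz$. The matrix $(s_xR_{xy})$ is symmetric, and the discrete maximum principle gives $R_{xy}\ge0$ and $\sum_yR_{xy}\le1$. The $i$th minimum in \eqref{eq:b} equals $\mu\sum_{x\in\omega_i}s_x(z-Rz)(x)z(x)$, which is
\[
\mu\sum_{\{x,y\}\subset\omega_i}s_xR_{xy}(z(x)-z(y))^2+\mu\sum_{x\in\omega_i}s_x\Big(1-\sum_yR_{xy}\Big)z(x)^2 .
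\]
For $z\in Z$, identify the nodes outside the pieces with $o$, read $z(x)^2$ as $(z(x)-z(o))^2$, and collect terms. This gives \eqref{eq:coarse} and the statement about adjacent pieces. Finally, $b$ is positive definite by \eqref{eq:bequiv}. A component of the coarse network without $o$ would have an indicator function $z$ with $b(z)=0$, so the coarse network is connected.
\end{proof}

Let $P$ be the spectral projection of $\cA$ for the eigenvalues below $\nu$, and let $U=PV$. The projection is orthogonal for both $a$ and $s$, and $\dim U\le n\le m$.

\begin{lemma}\label{lem:generators}
The following statements hold.
\begin{enumerate}
\item[(i)] Every $g\in U$ equals $P\phi$ for some $\phi\in V_\aux$ with $\norm{\phi}_s\le2\delta^{-1/2}\norm{g}_s$.
\item[(ii)] Every $w\in U$ equals $P\sum_\alpha\gamma_\alpha y_\alpha$ for some $\gamma$ with $|\gamma|\le Cm^{9/2}\delta^{-1/2}\norm{w}_a$.
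\item[(iii)] Every generator satisfies $\mu^{1/2}\norm{(I-P)y_\alpha}_s\le Cm^2$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) For $v\in U$, estimate \eqref{eq:wap} gives $\norm{\pi v}_s^2\ge(1-\nu/\Lambda)\norm{v}_s^2\ge(\delta/4)\norm{v}_s^2$. Hence $P\pi$ is invertible on $U$. Write $g=P\pi v$ with $v\in U$ and put $\phi=\pi v$. Then $\norm{\phi}_s^2=s(g,v)\le2\delta^{-1/2}\norm{g}_s\norm{\phi}_s$.

(ii) Let $z=\Pi w$. By \eqref{eq:pieces} and $\mu\le\Lambda$, we have $\mu\norm{w-z}_s^2\le Cm^8\norm{w}_a^2$. Thus \eqref{eq:bequiv} gives $b(z)\le Cm^9\norm{w}_a^2$. Applying (i) to $g=P(w-z)$, we obtain $w=P(z+\phi)$ with $\mu\norm{\phi}_s^2\le Cm^8\delta^{-1}\norm{w}_a^2$. Now $z=\sum_{e\in T}j_ez_e$, where $j_e$ is the value of $z$ at the child vertex of $e$ minus its value at the parent. The coefficients of $z+\phi$ in the generators therefore satisfy
\[
|\gamma|^2=\sum_{e\in T}b_ej_e^2+\mu\norm{\phi}_s^2\le b(z)+\mu\norm{\phi}_s^2\le Cm^9\delta^{-1}\norm{w}_a^2 .
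\]

(iii) This is clear for $\mu^{-1/2}\phi^i_j$. For $e\in T$, the number $b(z_e)$ is the total weight of the coarse edges between the two components of $T\setminus\{e\}$. There are at most $m^2$ such edges. None is heavier than $e$, by the maximality of $T$. Thus $b(z_e)\le m^2b_e$. If $w$ is the minimizer in \eqref{eq:bequiv} for $z=z_e$, then
\[
\norm{(I-P)z_e}_s\le\norm{z_e-w}_s+\nu^{-1/2}\norm{w}_a\le C\mu^{-1/2}Nb(z_e)^{1/2}\le C\mu^{-1/2}m^2b_e^{1/2}.\qedhere
\]
\end{proof}

We measure the filter on the high frequencies by
\[
\kappa=\max_{\nu\le t\le\beta}(t/\mu)^{1/2}|p(t)|,
\]
and we write $\dist_a$ for distance in the energy norm.

\begin{lemma}\label{lem:selection}
For every $y=\sum_\alpha\gamma_\alpha y_\alpha$,
\[
\dist_a\big(p(\cA)Py,W\big)\le Cm^{7/2}\kappa\,|\gamma| .
\]
The same holds if both the selection and the sum are restricted to a subfamily of the generators.
\end{lemma}
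\begin{proof}
If $n=0$, then $P=0$ and there is nothing to prove. Put $B\gamma=\sum_\alpha\gamma_\alpha p(\cA)y_\alpha$. By Lemma~\ref{lem:generators}(iii) and the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:tail}
\norm{(I-P)B\gamma}_a\le\tau|\gamma|\quad\text{for all }\gamma,\qquad\text{where }\tau=Cm^{5/2}\kappa .
\end{equation}
We claim that each unselected function $g=p(\cA)y_\alpha$ satisfies $\dist_a(g,W)\le\sqrt{n+1}\,\tau$. This is trivial if $W$ is the whole range of $B$. Otherwise $n$ functions were selected. Let $\Delta>0$ be the volume of the parallelepiped they span, measured with $a$.

Since $\dim U\le n$, there is a unit vector $\gamma'$ with $PB\gamma'=0$ that is supported on the selected indices and $\alpha$. By \eqref{eq:tail}, $\norm{B\gamma'}_a\le\tau$. Some entry of $\gamma'$ has modulus at least $(n+1)^{-1/2}$. So one of these $n+1$ functions lies within $\sqrt{n+1}\,\tau$ of the span of the other $n$, whose volume is at most $\Delta$ by the selection rule. Computing the volume of all $n+1$ functions in two ways gives $\Delta\dist_a(g,W)\le\Delta\sqrt{n+1}\,\tau$, which proves the claim.

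It follows that $\dist_a(B\gamma,W)\le\sqrt{2m(n+1)}\,\tau|\gamma|\le2m\tau|\gamma|$. Since $p(\cA)Py=PB\gamma$, one more use of \eqref{eq:tail} completes the proof.
\end{proof}

\begin{lemma}\label{lem:filter}
The polynomial $p$ is positive on $[0,\nu)$. If $\eps\in(0,1]$, $C_0\ge4$ and
\begin{equation}\label{eq:r}
r\ge C_0\sqrt{\frac\beta\mu}\,\Big(\frac1{\sqrt\delta}\log\frac{2m}\delta+\log\frac1\eps\Big),
\end{equation}
then, with $C$ independent of $C_0$,
\[
\frac{\kappa}{p(t)}\le C\Big(\frac\delta{2m}\Big)^{C_0/4}\cdot
\begin{cases}1,&0\le t\le(1-\delta/2)\mu,\\ \eps,&0\le t\le\mu/4.\end{cases}
\]
\end{lemma}
\begin{proof}
For $t=\nu+\beta\sin^2\vartheta$ we have $|p(t)|\le\min\{2r+1,1/|\sin\vartheta|\}$. Therefore $\kappa^2\le(2r+1)^2+\beta/\mu$. For $0\le t<\nu$, put $\xi=\sqrt{(\nu-t)/\beta}$, so that $\xi\le\sqrt{\mu/\beta}\le1$. Using \eqref{eq:p} with imaginary $\vartheta$, and $\arsinh\xi\ge\xi/2$, we get
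\[
\xi\,p(t)=\sinh\big((2r+1)\arsinh\xi\big)\ge\sinh(r\xi)>0 .
\]
If $r\xi\ge1$, it follows that $\kappa/p(t)\le(3r\xi+1)/\sinh(r\xi)\le Ce^{-r\xi/2}$. In the first range of $t$ we have $\xi\ge\frac12\sqrt{\delta\mu/\beta}$, and in the second $\xi\ge\frac12\sqrt{\mu/\beta}$. In both cases \eqref{eq:r} gives $r\xi\ge1$ and the stated bound.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{thm:main}
There is an absolute constant $C_0$ with the following property. Consider any network satisfying Assumption~\ref{ass}, any partition and any numbers $l_i\ge1$. Let $0<\mu\le\Lambda$, $\delta,\eps\in(0,1]$ and $q\ge1$, and let $r$ satisfy \eqref{eq:r}. Then
\begin{equation}\label{eq:main}
\norm{u-u_\ms}_a\le\frac{1+\delta}{\sqrt\mu}\norm{f}_{s^*}+\eps\norm{u}_a\qquad\text{for all }f\in V,
\end{equation}
and the functions \eqref{eq:basis} have these properties:
\begin{enumerate}
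\item[(i)] there are at most $n(\mu)+\lfloor m/q\rfloor$ of them;
\item[(ii)] at most $2m_r(x)$ of them are nonzero at any node $x$;
\item[(iii)] each support has diameter at most $4q(D+\rho)+2r$.
\end{enumerate}
In particular, for every $n$ with $\mu_{n+1}\le\Lambda$, the choice $\mu=\mu_{n+1}$, $q=m+1$ gives \eqref{eq:new} and (ii) with at most $n$ functions.
\end{theorem}
\begin{proof}
Let $v\in U$, and let $w=p(\cA)^{-1}v$, where the inverse is taken on $U$. By Lemma~\ref{lem:generators}(ii), $w=Py$ for a combination $y$ of the generators with controlled coefficients. Then $v=p(\cA)Py$, and Lemma~\ref{lem:selection} yields
\begin{equation}\label{eq:key}
\dist_a(v,W)\le Cm^8\delta^{-1/2}\norm{\kappa\,p(\cA)^{-1}v}_a .
\end{equation}
Split $u=u_1+u_2+u_3$ according to the spectral intervals
\[
(0,\mu/4],\qquad(\mu/4,(1-\delta/2)\mu],\qquad((1-\delta/2)\mu,\beta].
\]
Then $u_1,u_2\in U$. The quantity $m^8\delta^{-3/2}(\delta/(2m))^{C_0/4}$ is at most $2^{-C_0/4}$ once $C_0\ge32$. So for a sufficiently large absolute $C_0$, Lemma~\ref{lem:filter} and \eqref{eq:key} give
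\[
\dist_a(u_1,W)\le\eps\norm{u_1}_a\le\eps\norm{u}_a,\qquad
\dist_a(u_2,W)\le\frac\delta4\norm{u_2}_a\le\frac{\delta}{2\sqrt\mu}\norm{f}_{s^*}.
\]
For the last part,
\begin{equation}\label{eq:high}
\norm{u_3}_a\le\big((1-\delta/2)\mu\big)^{-1/2}\norm{f}_{s^*}\le\frac{1+\delta/2}{\sqrt\mu}\norm{f}_{s^*}.
\end{equation}
Since $W\subset V_\ms$, adding the three bounds proves \eqref{eq:main}.

The number of aggregates equals the number of deleted edges, and the smallest depth class has at most $\lfloor m/q\rfloor$ pieces. This gives (i).

The operator $\cA$ couples only neighboring nodes, so $p(\cA)$ enlarges a support by distance at most $r$. If $p(\cA)\mathbf 1_G$ is nonzero at $x$, then $G$ contains a piece of some $\cN_i$ with $\dist(x,\cN_i)\le r$. The aggregates are disjoint, so at most $m_r(x)$ of them have this property. At most $m_r(x)$ of the functions $p(\cA)\phi^i_j$ are nonzero at $x$ as well. This gives (ii).

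Every descending path of $q$ edges in $T$ contains a deleted edge. Hence two pieces of one aggregate are joined by at most $2q-2$ tree edges, none of which meets $o$. Each piece has diameter at most $D$, and adjacent pieces are at distance at most $D+2\rho$ by Lemma~\ref{lem:coarse}. An aggregate therefore has diameter at most $(2q-1)D+(2q-2)(D+2\rho)\le4q(D+\rho)$, and (iii) follows.
\end{proof}

If the oversampling may depend on $\mu_1$, as it does in \eqref{eq:old}, the pieces and the tree can be omitted.

\begin{theorem}\label{thm:local}
Suppose that Assumption~\ref{ass} holds, that $\mu_1<\mu\le\Lambda$ and $\delta\in(0,1]$, and that
\begin{equation}\label{eq:r2}
r\ge C_0\sqrt{\frac\beta\mu}\,\Big(\frac1{\sqrt\delta}\log\frac{2m}\delta+\log\frac\mu{\mu_1}\Big)
\end{equation}
for a sufficiently large absolute constant $C_0$. Carry out the selection among the generators $\mu^{-1/2}\phi^i_j$ only. Then $W$ is spanned by at most $n(\mu)$ functions, each supported within distance $r$ of a single $\cN_i$, and
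\[
\norm{u-u_W}_a\le\frac{1+\delta}{\sqrt\mu}\norm{f}_{s^*}\qquad\text{for all }f\in V.
\]
\end{theorem}
\begin{proof}
Split $u$ as before and put $v=u_1+u_2$. By Lemma~\ref{lem:generators}(i), $p(\cA)^{-1}v=Py$, where $y$ is a combination of these generators with $|\gamma|\le2(\mu/\delta)^{1/2}\norm{p(\cA)^{-1}v}_s$. Lemma~\ref{lem:filter} with $\eps=\mu_1/\mu$ shows that
\[
\frac\mu t\cdot\frac\kappa{p(t)}\le C\Big(\frac\delta{2m}\Big)^{C_0/4}\qquad\text{for }\mu_1\le t\le(1-\delta/2)\mu .
\]
Since $\norm{\cA v}_s\le\norm{f}_{s^*}$, Lemma~\ref{lem:selection} gives
\[
\dist_a(v,W)\le Cm^{7/2}\delta^{-1/2}\Big(\frac\delta{2m}\Big)^{C_0/4}\mu^{-1/2}\norm{f}_{s^*}\le\frac\delta{2\sqrt\mu}\norm{f}_{s^*}
\]
for large $C_0$. Adding \eqref{eq:high} proves the estimate. The statements on number and support follow from the construction.
\end{proof}

\begin{remark}
Under the assumptions of \cite{ZZYC}, the distance $r$ can be converted into oversampling layers $\cN_i^l$. Their cutoff functions $\chi_i^{k+2,k}$ equal $1$ on $\cN_i^k$, vanish outside $\cN_i^{k+2}$, and change by at most $F(1)C_\eta/\Cpo$ along an edge \cite[(15), (18)]{ZZYC}. Here $C_\eta$ is the constant of their partition of unity. The sum of these functions over $k=0,2,\dots,2J-2$ falls from $J$ on $\cN_i$ to $0$ outside $\cN_i^{2J}$, and at most two summands change along any edge. So the nodes within distance $r$ of $\cN_i$ lie in $\cN_i^l$ for some $l\le2+4F(1)C_\eta r/\Cpo$. With the weights \eqref{eq:weights} and the least admissible $r$, Theorem~\ref{thm:main} corresponds to
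\[
l\le2+C\,F(1)C_\eta\,\mu^{-1/2}\big(\delta^{-1/2}\log(2m/\delta)+\log(1/\eps)\big).
\]
Its overlap is then at most twice that of $m$ functions occupying the patches $\cN_i^l$.
\end{remark}

\subsection{On the sharpness of the bounds}\label{sec:sharp}

In this section the weights are \eqref{eq:weights}, with every $C_{\mathrm{po},i}$ equal to an integer $d$. Thus $\sqrt\beta\asymp d$. The lower bounds apply to arbitrary basis functions. The first example concerns the diameter of the supports.

\begin{proposition}\label{prop:path}
Let $d\ge2$ and $K>0$. For all large $N$ there is a partitioned network with $m=N$, $D=d-1$, $\Lambda\ge1/8$, $n(1/8)=1$ and $\mu_1\asymp e^{-N}$ that has the following property. If $k$ functions with supports of diameter at most $R$ span a $(K,1/2)$-accurate space, then $k(R+1)\ge Nd$.
\end{proposition}
\begin{proof}
Take the path $0,1,\dots,Nd-1$ with $L_{x,x+1}=e^{-x/d}$. Let $M_0=\tau=e^{-N}/d$, and let all other masses vanish. Partition the path into intervals of $d$ nodes and take $l_i=1$. If $v(x_0)=0$, then for $x>x_0$,
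\[
e^{-x/(2d)}|v(x)|\le\sum_{x_0\le y<x}e^{-(x-y)/(2d)}\,e^{-y/(2d)}|v(y+1)-v(y)| .
\]
We have $\sum_{j\ge1}e^{-j/(2d)}\le2d$, and $s_x\le2d^{-2}e^{-x/d}$ for $x\ge1$. Young's convolution inequality gives $\norm{v}_{s(I)}^2\le8a_I(v,v)$ on every interval $I$ with left endpoint $x_0$. Hence $\Lambda\ge1/8$ and $\mu_2\ge1/8$. Also $\norm{1}_a^2=\tau$ and $\norm{1}_s^2\asymp1/d$. Writing $v=(v-v(0))+v(0)$ shows that $\norm{v}_s\le(\sqrt8+\tau^{-1/2}\norm{1}_s)\norm{v}_a$ for all $v$. Thus $\mu_1\asymp e^{-N}$.

The solution $u\equiv1$ has $\norm{f}_{s^*}\le\sqrt2\,d\tau$. Suppose that $w$ vanishes at some node. Telescoping $u-w$ from $0$ to that node and using the Cauchy--Schwarz inequality gives
\[
1\le\Big(\tau^{-1}+\sum_{y=0}^{Nd-1}e^{y/d}\Big)\norm{u-w}_a^2\le2\tau^{-1}\norm{u-w}_a^2 .
\]
For large $N$ we have $\sqrt{\tau/2}>\sqrt2Kd\tau+\sqrt\tau/2$. So the Galerkin approximation of $u$ vanishes nowhere, and the $k$ supports cover the path.
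\end{proof}

Take $\mu=1/8$ in this example. Supports of diameter $O(q(D+\rho))$ then require at least $cm/q$ functions, which matches parts (i) and (iii) of Theorem~\ref{thm:main} for $\delta=1$, $\eps=1/2$ and $\log m\le q\le m$. With $n(\mu)=1$ function, the diameter is at least $c\sqrt{\beta/\mu}\log(\mu/\mu_1)$, so the second term of \eqref{eq:r2} is necessary. The example also shows that $m/n(\mu)$ can be arbitrarily large.

The first term of \eqref{eq:r2} is necessary even when all edge weights are equal.

\begin{proposition}\label{prop:expander}
There is $\delta_0>0$ such that the following holds for $0<\delta\le\delta_0$ and $d\ge1$. There are partitioned networks with unit edge weights, degrees at most $3$, $D=0$ and arbitrarily large $m$, and a number $\mu\le\Lambda$ with $\frac12\le\mu_1<\mu\le2$ and $n(\mu)=1$, on which every function spanning a $((1+\delta)\mu^{-1/2},0)$-accurate space has support of diameter at least $c\,d\,\delta^{-1/2}\log m$.
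\end{proposition}
\begin{proof}
There are $3$-regular graphs with arbitrarily many vertices, say $N_0$, whose Laplacian spectral gap is bounded below by an absolute constant \cite{HLW}. Replace each edge by a path of $J$ unit edges, and set $M_x=\deg(x)/(2d^2)$. Partition the nodes into singletons, so that $m\asymp JN_0$ and $\Lambda=\beta$. Then
\[
\norm{v}_a^2=E(v)+\mu_1\norm{v}_s^2,\qquad\mu_1=(1+d^{-2})^{-1},
\]
where $E(v)$ is the sum of squared differences over the edges.

Let $\bar v$ be the mean of $v$ over the original vertices. The spectral gap and the Cauchy--Schwarz inequality along the paths bound the sum of $(v-\bar v)^2$ over these vertices by $CJE(v)$. Comparing each node with an endpoint of its path then bounds the sum over all nodes by $CJ^2E(v)$. Since $s_x\asymp d^{-2}$, we get $\mu_2-\mu_1\ge cd^2/J^2$. Choose $J=\lfloor c_1d\delta^{-1/2}\rfloor$ with a small absolute constant $c_1$. For small $\delta_0$ we have $J\ge1$, and $\mu=(1+\delta)^3\mu_1$ satisfies $\mu\le\min\{2,\mu_2\}$. In particular $\mu\le\Lambda$ and $n(\mu)=1$.

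Suppose that the support of $\psi$ has diameter at most $\frac12J\log_2N_0$. At most $CJ\sqrt{N_0}$ nodes lie within distance $1$ of it. Let $v$ be the indicator function of all other nodes. Then $a(v,\psi)=0$, and for large $N_0$,
\[
\norm{v}_a^2/\norm{v}_s^2\le\mu_1+Cd^2N_0^{-1/2}<(1+\delta)\mu_1=(1+\delta)^{-2}\mu .
\]
By Lemma~\ref{lem:width}(ii), the span of $\psi$ is not $((1+\delta)\mu^{-1/2},0)$-accurate. Finally, $\log m\asymp\log N_0$ for large $N_0$.
\end{proof}

The last example concerns the overlap, with no restriction on the shape of the supports.

\begin{proposition}\label{prop:overlap}
Let $d=1$ and $K>0$. For all large $N$ there is a partitioned network with $m=N$, $\Lambda\ge2/9$ and $m_r(x)\le2r+1$ for all $r$ and $x$ that has the following property. If at most $2N$ functions span a $(K,4^{-N})$-accurate space, then more than $N/10$ of them are nonzero at some node.
\end{proposition}
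\begin{proof}
For $\sigma\in\{1,2\}^N$ define
\[
h_i=2^{-i}\sigma_i,\qquad g_N=2^{-N},\qquad g_i=g_{i+1}+\sum_{j>i}h_j\quad(i<N),\qquad c_{\sigma,i}=h_i/g_i .
\]
By induction $2^{-i}\le g_i\le2^{2-i}$, so $c_{\sigma,i}\in[\frac14,2]$. For $1\le i\le N$, take two nodes $t_i,t_i'$ joined by an edge of large weight $\Gamma$. For each $\sigma$, take a path $x_{\sigma,1},\dots,x_{\sigma,N}$ with unit weights, and join $x_{\sigma,i}$ to $t_i$ with weight $c_{\sigma,i}$. Let $M_{t_i}=1$, and let all other masses vanish. Let $\cN_i$ consist of $t_i$, $t_i'$ and all $x_{\sigma,i}$, and take $l_i=1$. Then $m_r(x)\le2r+1$. Functions on $\cN_i$ that vanish at $t_i$ have Rayleigh quotient at least $\min_\sigma2c_{\sigma,i}/(c_{\sigma,i}+2)$, so $\Lambda\ge2/9$.

Let $u_i$ equal $1$ at $t_i,t_i'$, equal $0$ at $t_j,t_j'$ for $j\ne i$, and minimize the energy subject to these values. It does not depend on $\Gamma$, and $\norm{u_i}_a^2\le1+2^{N+1}$. Its source is independent of $\Gamma$ and is supported on the nodes $t_j$, so the $s^*$-norm of the source tends to $0$ as $\Gamma\to\infty$. Fix $\Gamma$ so large that the Galerkin approximations $w_i$ in any $(K,4^{-N})$-accurate space satisfy $\norm{u_i-w_i}_a\le2^{1-3N/2}$.

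Let $A_\sigma$ be the principal submatrix of $L+M$ on the path $\sigma$, and put $S_\sigma=\sum_jh_j\le2$. With $\mathbf e_i$ the unit vectors, the definitions give $A_\sigma g=S_\sigma\mathbf e_1$ and $A_\sigma u_i=c_{\sigma,i}\mathbf e_i$ on this path. By symmetry, $S_\sigma u_i(x_{\sigma,1})=c_{\sigma,i}g_i=2^{-i}\sigma_i$. Every $v$ satisfies $|v(x_{\sigma,1})|\le|v(t_1)|+|v(x_{\sigma,1})-v(t_1)|\le3\norm{v}_a$. Therefore
\begin{equation}\label{eq:cube}
|\sigma_i-S_\sigma2^iw_i(x_{\sigma,1})|\le\eta\quad\text{for all $\sigma$ and $i$},\qquad\text{where }\eta=12\cdot2^{-N/2}.
\end{equation}

Let $\psi_1,\dots,\psi_{2N}$ be the spanning functions, padded with zeros if necessary. Write $(2^iw_i(x))_{i\le N}=\sum_\alpha\psi_\alpha(x)\zeta_\alpha$ with fixed vectors $\zeta_\alpha\in\Real^N$. Suppose that at most $k=\lfloor N/10\rfloor$ of the $\psi_\alpha$ are nonzero at each node. By \eqref{eq:cube}, every $\sigma$ lies within $\eta$, in the maximum norm, of one of $\binom{2N}k$ subspaces of dimension at most $k$.

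We count these points by a stable form of an argument of Odlyzko \cite{Odl}. Choose a maximal minor in a basis matrix of one such subspace. By Cramer's rule, every coordinate on the subspace is a combination of at most $k$ chosen coordinates with coefficients in $[-1,1]$. Two points $\sigma$ that are within $\eta$ of the subspace and agree in the chosen coordinates thus differ by at most $2(k+1)\eta$ in every coordinate. For large $N$ this is less than $1$, so they coincide. Each subspace therefore accounts for at most $2^k$ points, and
\[
2^N\le2^k\binom{2N}k\le(4eN/k)^k\le(40e)^{N/10}<2^N,
\]
a contradiction.
\end{proof}

On these networks, with $\mu=2/9$, $\delta=1$ and $\eps=4^{-N}$, Theorem~\ref{thm:main} bounds the overlap by $C\log(1/\eps)$. Proposition~\ref{prop:overlap} shows that this order cannot be lowered. In particular, the term $\eps\norm{u}_a$ in \eqref{eq:main} cannot be dropped while keeping an oversampling that is logarithmic in $m$ and independent of the weights.

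\section{An application to finite element discretizations}\label{sec:fem}

Consider $-\operatorname{div}(k\nabla u)=g$ on $\Omega=(0,1)^2$ with zero boundary values. Discretize with linear elements on a square grid of width $h$ whose cells are cut along a diagonal, and let $k\ge1$ be constant on each triangle. The stiffness matrix has the form $L+M$ of Section~\ref{sec:model}. The weight of an axis-parallel edge is the mean of $k$ over its two triangles, the diagonals contribute nothing, and edges to the boundary contribute to $M$. Partition the interior nodes by a coarse square grid of width $H\le1/2$, and use \eqref{eq:weights} with $C_{\mathrm{po},i}=H/h$.

Then $s_x\ge2(h/H)^2$. The load vector is $f(x)=\int_\Omega g\varphi_x$, where the hat functions $\varphi_x$ have integral $h^2$ and sum to at most $1$. The Cauchy--Schwarz inequality gives $\sum_xf(x)^2\le h^2\norm{g}_{L^2}^2$, and hence $\norm{f}_{s^*}\le H\norm{g}_{L^2}$. The Poincar\'e inequality gives $\norm{u_h}_a\le\norm{g}_{L^2}$ for the finite element solution $u_h$.

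Suppose that $l_i\le\bar l$ for all $i$ and that $0<\mu\le\Lambda$. Apply Theorem~\ref{thm:main} with $\eps=\delta H$, $q=m+1$ and the least admissible $r$. We obtain at most $n(\mu)$ basis functions with
\[
\norm{u_h-u_\ms}_a\le\frac{1+\delta}{\sqrt\mu}\norm{f}_{s^*}+\delta H\norm{g}_{L^2}
\le\Big(\frac{1+\delta}{\sqrt\mu}+\delta\Big)H\norm{g}_{L^2}.
\]
Since $m\le\bar lH^{-2}$ and $\sqrt\beta\le2H/h$, at most
\[
C\,\bar l\,\Big(1+\frac1{\delta\mu}\log^2\frac{\bar l}{\delta H}\Big)
\]
of them are nonzero at any node. For given $\bar l$ and $\mu$, these bounds depend neither on $h$ nor on the coefficient.

\section{Conclusions}\label{sec:conclusions}

On every network satisfying Assumption~\ref{ass}, and for every $n$ with $\mu_{n+1}\le\Lambda$, the auxiliary space of \cite{ZZYC} yields at most $n$ basis functions whose error is within a factor $1+\delta$ of the Kolmogorov width, up to a relative energy error $\eps$. Their overlap is controlled by an oversampling distance that depends only on $\beta/\mu_{n+1}$, $m$, $\delta$ and $\eps$. The examples show that the extra dimension $m/q$, the dependence of the overlap on $\log(1/\eps)$, and both terms of the oversampling in Theorem~\ref{thm:local} have the right order in the worst case. We have not shown that the term $\delta^{-1/2}\log(2m/\delta)$ is necessary when only the overlap is restricted. The overlap bound is useful only where $m_r(x)$ is small compared with $m$, which can fail on networks of rapid growth. Our results concern exact arithmetic, and we have not studied the cost or the numerical stability of the clustering and selection stages.

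\end{document}
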